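# A Short Proof of a 3/2 Lower Bound for Cost-Preserving Single-Source Unsplittable Flows, and of the Codimension-Two Deletion-Star Ceiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every fractional single-source flow $\mathbf x$ can be rounded to an unsplittable flow $\mathbf y$ of no greater cost with $y_a\le x_a+Cd_{\max}$ on all arcs. Nikolenko showed that $C\ge 1.28249\ldots$ by enumerating the $2^{17}$ routings of a numerically optimized instance. We give short, self-contained proofs of this bound and of the other headline theorem of his paper.

*Lower bound:* we prove $C\ge\frac32$ with no computer assistance. For each integer $n\ge2$ we describe a common-point interval instance, with demands $n$ and $n+1$ and all shares equal to $1/n$, that forces $C\ge\frac32\cdot\frac{n-1}{n+1}$. The proof is one double count and one choice of nested intervals. The case $n=13$ implies Nikolenko's bound, and $n=18$ refutes his conjecture that the supremum over common-point instances is $\frac43$. The number of terminals is $n^{\Theta(n)}$.

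*Upper bound:* we shorten the proof that the deletion-star residual is at most $\frac12$ when the $k$ shares sum to $k-2$, for arbitrary orders and demands in $[0,1]$.

## 1 Introduction

In the *single-source unsplittable flow* problem we are given an acyclic digraph with arc costs $\mathbf c\ge\mathbf 0$, a source $s$, and terminals $t_1,\dots,t_k$ with positive demands $d_i$, the largest being $d_{\max}$. A fractional flow $\mathbf x$ meeting the demands must be replaced by a flow $\mathbf y$ that serves each terminal along one path. Call $C$ a *universal cost-preserving constant* if this can always be done with

$$\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x\qquad\text{and}\qquad y_a\le x_a+Cd_{\max}\ \text{ for every arc }a.$$

Without the cost condition, $C=1$ works by the theorem of Dinitz, Garg and Goemans [3]. Goemans conjectured that it also works with the cost condition. Rybin [10] disproved this in July 2026, and Nikolenko raised the lower bound first to $1.1397\ldots$ [8] and then to

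$$C\ \ge\ 1.282494797984843521 \tag{1}$$

in [9, Theorem 4.1]. The witness for (1) has seventeen terminals whose demands and shares are specified to nine decimal places, and the proof is a machine check of all 131072 routings. It is a *common-point interval system* (Section 3). Conjecture 1.1 of [9] asserts that the supremum $C_{\rm cls}$ of the constants forced by such systems is $\frac43$.

We reprove the two results named in the title of [9].

**1. The lower bound.** For every $n\ge2$, an explicit common-point system forces

$$C\ \ge\ \frac32\cdot\frac{n-1}{n+1}\qquad\text{(Theorem 4.1).}$$

At $n=13$ this equals $\frac97=1.2857\ldots$, which proves (1) within the same class of instances. Letting $n$ grow gives $C\ge C_{\rm cls}\ge\frac32$. Changing a single share gives a lower bound of $\frac54$ for two-sided rounding without costs (Corollary 4.4).

**2. The deletion-star ceiling.** Theorem 6.6 of [9] bounds the deletion-star residual by $\frac12$ on the face $\sum_if_i=k-2$. We prove it in full generality as Theorem 5.2. We keep the median sets and proportional credits of [9], and replace its bad-mass lemma and the accompanying case analysis by one termwise inequality.

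**Verification.** Every step can be checked by hand, and no proof below relies on a cited result. The price is size: for $n=13$ our instance has about $8\cdot10^{27}$ terminals. We prove the inequality (1) but do not recompute the exact value of the seventeen-terminal instance, which remains a far smaller witness.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 prove the two theorems, and Section 6 lists open problems.

## 2 Related work

**Additive rounding.** Goemans' conjecture is true when the demands form a divisibility chain [11, 7], and the constant 2 suffices for planar acyclic digraphs [12]. For general acyclic digraphs, Kumar and Swamy [5] preserve cost with additive error $O(\log k)\,d_{\max}$. Morell and Skutella [7] conjectured that $|y_a-x_a|\le d_{\max}$ is achievable when costs are ignored. Bérczi, Liu, Reis and Tarnawski refuted this with instances whose constant tends to $\frac98$ [2, Theorem 17].

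**Counterexamples with costs.** Ge, Xie, Li and Li [4] characterize the counterexamples on Rybin's graph and find others on different graphs. Afrasyab [1] studies which independence systems the congestion constraints can encode. We know of no earlier bound above (1), and of no earlier proof of (1) that avoids enumeration.

**Sources of the ideas.** The closest work is [9]. From [8, 9, 10] we take the interval model, the costs that count late paths, and the device of placing the total share just above an integer. That a run of small shares cannot be rounded without an error of nearly one demand is a standard observation. Descending a complete $n$-ary tree, one group of siblings at a time, is also familiar in discrepancy theory, for instance from Hoffman's example (see [6, Chapter 4]). Our contribution is an arrangement of intervals in which these effects add up.

## 3 Preliminaries

### 3.1 Routings and critical constants

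A *routing* chooses one $s\to t_i$ path for each terminal, and $\mathbf y$ denotes the resulting arc loads. The *overload* of an arc $a$ is $y_a-x_a$. A routing is *cost-good* if $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$. The *critical constant* of an instance with fractional flow $\mathbf x$ is

$$C^\star(\mathbf x)=\min_{\mathbf y\text{ cost-good}}\ \max_a\ \frac{y_a-x_a}{d_{\max}}.$$

It is a lower bound on every universal cost-preserving constant.

### 3.2 Common-point interval systems

We use the model of [9, Section 3], drawn on the real line.

**Definition 3.1 (interval system).** Let $I_i=[a_i,b_i)\subseteq[0,L)$, for $i=1,\dots,k$, be nonempty intervals, not necessarily distinct. The *spine* is the directed path that visits $0$, all the endpoints, and $L$ in increasing order. The source is $s=0$. Terminal $t_i$ is a new vertex with two incoming arcs, an *early exit* from $a_i$ and a *late exit* from $b_i$. The system is *common-point* if $\bigcap_iI_i\ne\varnothing$.

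Each terminal has exactly two paths, one through each exit. Given *shares* $f_i\in[0,1]$, the fractional flow $\mathbf x$ sends $d_if_i$ along the late path and $d_i(1-f_i)$ along the early one. A routing is a vector $\mathbf z\in\{0,1\}^k$, where $z_i=1$ means late.

Identify a spine arc $uv$ with the interval $[u,v)$. The arc containing a point $p\in[0,L)$ lies on both paths of terminal $i$ if $p<a_i$, on neither if $p\ge b_i$, and on the late path alone if $p\in I_i$. Its overload is therefore

$$h(p)=\sum_{i:\ p\in I_i}d_i(z_i-f_i). \tag{2}$$

### 3.3 Costs

In all our interval systems, the early exit of terminal $i$ costs $1/d_i$ per unit and the other arcs are free. Then $\mathbf c^{\mathsf T}\mathbf x=\sum_i(1-f_i)$ and $\mathbf c^{\mathsf T}\mathbf y=\sum_i(1-z_i)$, so

$$\mathbf z\text{ is cost-good}\iff\sum_iz_i\ge\sum_if_i. \tag{3}$$

## 4 The 3/2 lower bound

**Theorem 4.1.** *For every integer $n\ge2$ there is a common-point interval system, with demands in $\{n,n+1\}$ and all shares equal to $1/n$, in which every cost-good routing overloads some arc by at least $\frac32(n-1)$. Thus*

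$$C^\star(\mathbf x)\ \ge\ \frac32\cdot\frac{n-1}{n+1},$$

*and every universal cost-preserving constant is at least $\frac32$.*

The witness lies in $[0,2n)$. List the integers $0,\dots,2n-1$ in the zigzag order

$$(w_1,w_2,\dots,w_{2n})=(n,\ 0,\ n+1,\ 1,\ \dots,\ 2n-1,\ n-1),$$

in which consecutive terms differ by $n$ or $n+1$. The intervals come in levels.

- Level $0$ is the single interval $[0,n)$.
- For $1\le r\le2n-1$, level $r$ consists of the $n^r$ half-open intervals whose two endpoints are
$$w_r+\frac j{n^r}\quad\text{and}\quad w_{r+1}+\frac j{n^r},\qquad j=0,1,\dots,n^r-1.$$

Every interval has length $n$ or $n+1$. Set

$$d_i=\frac{n(n+1)}{|I_i|}\in\{n,n+1\},\qquad f_i=\frac1n.$$

All left endpoints are less than $n$ and all right endpoints are at least $n$, so the system is common-point. The number of terminals is $k=1+n+\dots+n^{2n-1}\equiv1\pmod n$.

For $\theta\in[0,1)$, call the $2n$ points $w_1+\theta,\dots,w_{2n}+\theta$ a *comb*. We show that the overload has the same large sum on every comb. We then find a comb on which all but one of the overloads are far below the maximum.

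*Proof of Theorem 4.1.* Fix a cost-good routing $\mathbf z$. Let $h$ be its overload function (2), and put $H=\max h$ and $h_r(\theta)=h(w_r+\theta)$ for $\theta\in[0,1)$.

*Step 1: every comb has a large sum.* The total share $k/n$ is an integer plus $1/n$, so (3) gives $\sum_i(z_i-f_i)\ge1-\frac1n$. A comb is the set $(\theta+\mathbb Z)\cap[0,2n)$. Each $I_i$ is half-open and of integer length, so it contains exactly $|I_i|$ points of the comb. Hence, for every $\theta\in[0,1)$,

$$\sum_{r=1}^{2n}h_r(\theta)=\sum_i|I_i|\,d_i(z_i-f_i)=n(n+1)\sum_i(z_i-f_i)\ \ge\ (n+1)(n-1). \tag{4}$$

*Step 2: each $h_r$ has low values.* An *$r$-block* is an interval $[j/n^r,(j+1)/n^r)\subseteq[0,1)$ with $j$ an integer. We claim that, for $1\le r\le2n-1$,

$$\text{every $(r-1)$-block contains an $r$-block on which }\ h_r\le H-(n-1). \tag{5}$$

Consider the endpoints that lie in $[w_r,w_r+1)$. Level $r$ has exactly one at each point $w_r+j/n^r$. These are all left endpoints or all right endpoints, and their terminals have a common demand $d\ge n$. Any other endpoint in this range belongs to level $r-1$ or level $0$, so its offset from $w_r$ is a multiple of $1/n^{r-1}$.

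It follows that $h_r$ is constant on each $r$-block. An $(r-1)$-block consists of $n$ such blocks, and each of the $n-1$ boundaries between them corresponds to exactly one endpoint, that of a terminal $i$ of level $r$. By (2), $h_r$ changes there by $\pm d(z_i-\frac1n)$, with the same choice of $\pm$ at all $n-1$ boundaries.

If one of these terminals has $z_i=1$, then two adjacent values of $h_r$ differ by $d(1-\frac1n)$. If none does, then the first and last values differ by $(n-1)\frac dn$, which is the same number. In both cases two values differ by at least $n-1$. The larger is at most $H$, which proves (5).

*Step 3: choose the comb.* Start from the $0$-block $[0,1)$ and apply (5) for $r=1,\dots,2n-1$ in turn. This gives nested blocks, and we take $\theta$ in the last one. Then $h_r(\theta)\le H-(n-1)$ for all $r\le2n-1$, and $h_{2n}(\theta)\le H$. By (4),

$$(n+1)(n-1)\ \le\ 2nH-(2n-1)(n-1),$$

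that is, $H\ge\frac32(n-1)$. Dividing by $d_{\max}=n+1$ bounds $C^\star(\mathbf x)$, and letting $n\to\infty$ gives the last assertion. $\square$

**Corollary 4.2.** *The bound (1) holds, and $C_{\rm cls}\ge\frac32$. In particular, Conjecture 1.1 of [9] is false.*

*Proof.* All instances of Theorem 4.1 are common-point systems. The bound is $\frac97>1.2857$ at $n=13$, it is $\frac{51}{38}>\frac43$ at $n=18$, and it tends to $\frac32$. $\square$

*Remark 4.3 (where the constant comes from).* A cost-good routing takes almost one late path more than the fractional flow, and each interval covers about half of $[0,2n)$. So the average overload on a comb is at least about $\frac12d_{\max}$. Steps 2 and 3 put the maximum about $d_{\max}$ above that average. The zigzag needs two step lengths to visit all $2n$ integers, and this is why two different demands appear.

The same argument applies to the two-sided problem of [7, 2].

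**Corollary 4.4 (two-sided rounding without costs).** *For every integer $n\ge2$ there is a common-point interval system in which every routing, regardless of cost, has an arc with*

$$|y_a-x_a|\ \ge\ \frac54\cdot\frac{n-1}{n+1}\,d_{\max}.$$

*Proof.* Change the share of the level-$0$ terminal to $\frac12$. The total share is now an integer plus $\frac12$, so every routing has a sign $\varepsilon\in\{\pm1\}$ with $\varepsilon\sum_i(z_i-f_i)\ge\frac12$. By the equalities in (4), the function $\varepsilon h$ has sum at least $\frac12n(n+1)$ on every comb. Step 2 uses only absolute differences, and does not use the level-$0$ share, so it applies to $\varepsilon h$. With $H=\max\varepsilon h$, Step 3 gives

$$2nH\ \ge\ \tfrac12n(n+1)+(2n-1)(n-1)=\tfrac52n(n-1)+1.$$

Hence $H\ge\frac54(n-1)$, while $d_{\max}=n+1$. $\square$

## 5 The deletion-star ceiling in codimension two

**Definition 5.1 ([9, Definition 6.1]).** Let $\pi,\sigma$ be orders of $[k]=\{1,\dots,k\}$, and let $\mathbf d,\mathbf f\in[0,1]^k$ with $\sum_if_i=m-1$ for an integer $1\le m\le k$. A *deletion star* consists of a vector $\mathbf z\in\{0,1\}^k$ with $m$ ones and a probability vector $\boldsymbol\gamma$ of *credits* supported on those $m$ coordinates. The *deletion-star residual* is

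$$B(\pi,\sigma,\mathbf d,\mathbf f)=\min_{\mathbf z,\boldsymbol\gamma}\ \max_P\ \sum_{i\in P}d_i(z_i-\gamma_i-f_i),$$

where $P$ ranges over the prefixes of $\pi$ and of $\sigma$.

**Theorem 5.2 ([9, Theorem 6.6]).** *For all orders $\pi,\sigma$ and all $\mathbf d,\mathbf f\in[0,1]^k$ with $\sum_if_i=k-2$, we have $B(\pi,\sigma,\mathbf d,\mathbf f)\le\frac12$.*

*Proof.* Put $g_i=1-f_i$, so that $\sum_ig_i=2$. Define the mass $\mu(P)=\sum_{i\in P}d_ig_i$, and let $X=\mu([k])\le2$.

*The omitted coordinate.* We find $j$ such that

$$\mu(P)-2d_j\mathbf 1_{\{j\in P\}}\le1\qquad\text{for every prefix $P$ of $\pi$ or $\sigma$.} \tag{6}$$

If $X\le1$, any $j$ works. Otherwise, for $\tau\in\{\pi,\sigma\}$, let $A_\tau$ be the shortest prefix of $\tau$ with mass greater than $1$. Its complement has mass less than $X-1$. Let $W=\{i:d_i\ge\frac12\}$. Since $d_i\mathbf 1_{\{i\in W\}}\ge2d_i-1$ for every $i$,

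$$\mu(W)\ \ge\ \sum_i(2d_i-1)g_i=2(X-1).$$

So the two complements do not cover $W$, and we may choose $j\in W\cap A_\pi\cap A_\sigma$. A prefix of $\tau$ that misses $j$ is shorter than $A_\tau$, so its mass is at most $1$. A prefix that contains $j$ has $\mu(P)-2d_j\le2-1$. This proves (6).

*The credits.* Put $z_j=\gamma_j=0$. For $i\ne j$, put $z_i=1$ and $\gamma_i=g_i/(2-g_j)$. These credits are nonnegative and sum to $1$. With $\alpha=(1-g_j)/(2-g_j)\in[0,\frac12]$, we have

$$z_i-\gamma_i-f_i=\alpha g_i\quad(i\ne j),\qquad z_j-\gamma_j-f_j=\alpha(g_j-2).$$

By (6), every prefix $P$ satisfies

$$\sum_{i\in P}d_i(z_i-\gamma_i-f_i)=\alpha\bigl(\mu(P)-2d_j\mathbf 1_{\{j\in P\}}\bigr)\le\alpha\le\tfrac12.\qquad\square$$

The consequence for flows is derived as in [9]. We include the argument for completeness.

**Corollary 5.3 ([9, Corollary 6.8]).** *A common-point interval system with $k\ge2$ terminals, the costs of Section 3.3, and $k-2\le\sum_if_i\le k-1$ has $C^\star(\mathbf x)\le\frac32$.*

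*Proof.* Scale so that $d_{\max}=1$, and let $p^*$ be a common point. Let $\pi$ sort the terminals by increasing $a_i$, and $\sigma$ by decreasing $b_i$. The set $\{i:p\in I_i\}$ equals $\{i:a_i\le p\}$ when $p\le p^*$, and $\{i:b_i>p\}$ when $p\ge p^*$. It is therefore always a prefix $P$ of $\pi$ or $\sigma$.

Choose $\mathbf 0\le\mathbf f'\le\mathbf f$ with sum $k-2$, and take $\mathbf z,\boldsymbol\gamma$ from Theorem 5.2 applied to $\mathbf f'$. The routing $\mathbf z$ has $k-1$ ones, so it is cost-good by (3). By (2), a spine arc has overload

$$\sum_{i\in P}d_i(z_i-f_i)\ \le\ \sum_{i\in P}d_i(z_i-\gamma_i-f_i')+\sum_{i\in P}d_i\gamma_i\ \le\ \tfrac12+1.$$

An exit arc has overload at most $1$. $\square$

## 6 Discussion and open problems

The number $\frac32$ appears in both Theorem 4.1 and Corollary 5.3, but the two results do not determine $C_{\rm cls}$. The instances of Section 4 have total share $k/n$, far outside the range of the corollary. Conjecture 1.2 of [9], that the best universal constant is $2$, is also left open.

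**Open Problem 6.1 (the common-point class).** Is $C_{\rm cls}=\frac32$?

**Open Problem 6.2 (smaller witnesses).** Can a critical constant of $\frac32-\varepsilon$ be forced with a number of terminals polynomial in $1/\varepsilon$?
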